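\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\Re{\mathop{\rm Re}}
\def\Im{\mathop{\rm Im}}
\def\Tr{\mathop{\rm Tr}}
\def\diag{\mathop{\rm diag}}
\def\Ric{{\rm Ric}}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\bE{{\bf E}}
\def\bJ{{\bf J}}
\def\mR{{\mathbb R}}
\def\mC{{\mathbb C}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\cR{{\mathcal R}}
\def\cS{{\mathcal S}}
\def\cX{{\mathcal X}}
\def\x{\times}

\begin{document}

\title{A Riccati equation solution of coherent quantum LQG control with a purely terminal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with a time-varying linear quantum plant under measurement-free feedback by a physically realizable (PR) linear quantum controller, with performance judged by the second moments of the plant at a final time. The plant is assumed to be PR, to have nondegenerate output noise, and to be controllable on every subinterval. The control effort is neither bounded nor penalized, and the controller has sufficiently many vacuum noise channels. We show that the closure of the set of reachable terminal covariance matrices is described by linear matrix inequalities, whose data solve a one-parameter family of uncoupled complex Kalman filter Riccati equations. Every interior point of this set is reached exactly by a time-varying PR controller of the same order as the plant. This solves globally the coherent quantum Linear Quadratic Gaussian problem with a purely terminal cost. Its minimum cost function is the value of a finite-dimensional concave program, which also yields controllers with arbitrarily small excess cost. Additional, initially uncorrelated, controller modes give no improvement. The problem with an integral cost is not solved here. For it, the same Riccati operators provide a necessary condition, sufficient in a strict form, for a covariance trajectory to be generated by a PR controller of a given order.
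\end{abstract}

\section{Introduction}

A quantum system can be regulated by letting it interact with a second quantum system, with no measurement in the loop. When both are open quantum harmonic oscillators, such coherent feedback is described by linear quantum stochastic differential equations (QSDEs) \cite{HP,JNP} which resemble those of classical control. The difference is that the controller has to preserve canonical commutation relations (CCRs). This requirement, known as physical realizability (PR), imposes quadratic equations on its state-space matrices.

The coherent quantum Linear Quadratic Gaussian (CQLQG) problem of Nurdin, James and Petersen \cite{NJP} asks for a PR controller which minimizes a mean square cost. Its classical prototype is solved by Riccati equations, and the solution consists of a Kalman filter of the order of the plant and a regulator \cite{KS}. A basic question is how much of this picture survives the PR constraints. The published approaches known to us give suboptimal designs, necessary conditions and local numerical schemes \cite{NJP,VP13,SVP,VP20,VP22}, or treat special plants \cite{HM,P13}.

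Vladimirov and Petersen \cite{VP11} proposed to study the problem on a bounded time interval, with time-varying controllers of the order of the plant, as a control problem for the closed-loop covariance matrix. For an integral cost, they obtained a Hamilton-Jacobi-Bellman equation, the symplectic invariance of the minimum cost function, and a quasi-separation of the gains. The resulting equations were left unsolved. Two resources were named as unexplored: nonlinear changes of the covariance variables, and the PR property of the plant.

The present paper uses both resources to solve the terminal version of this control problem, in which only the plant covariance matrix $X$ at the final time $T$ matters and the control effort is free. We replace the quantum Ito matrix $I+iJ$ of the noise by $I+i\lambda J$ and let $\Pi_t(\lambda)$ solve the corresponding Kalman filter Riccati equation. For a PR plant with CCR matrix $K$ and nondegenerate output noise, every PR controller of any order produces a matrix $X$ such that
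\begin{equation}
\label{intro}
X+i\lambda K\succcurlyeq \Pi_T(\lambda),\qquad 0\leqslant\lambda<1 .
\end{equation}
The main result is the converse. If the plant is controllable on every subinterval, then each interior point of the convex set (\ref{intro}) is reached exactly by a PR controller of the order of the plant, with sufficiently many noise channels. Although the set of such controllers is not convex, the terminal CQLQG problem thus reduces to Riccati equations and a concave maximization over one antisymmetric matrix. The solution obeys a separation principle: the filters depend on neither the cost nor the controller, and the cost only decides which of them are used, and in which directions.

Classically, the reachable terminal covariances under output feedback are those which exceed the error covariance of a single Kalman filter, as shown by Chen, Georgiou and Pavon \cite{CGP}. Matrix inequalities for measurement-based quantum feedback were found by Wiseman and Doherty \cite{WD}. The parameter $\lambda$ is known in static quantum estimation, where it interpolates between the symmetric and right logarithmic derivatives \cite{Y,ZS}. Yamaguchi and Tajima \cite{YT} have recently characterized the Holevo bound by this whole family. Lemma~\ref{lem:centre} below is a dynamic, Bayesian counterpart of their theorem, and we claim no novelty for the underlying duality. The step specific to feedback is to turn an estimator into a PR controller of fixed order, which acts only through the given noisy input of the plant. Here the CCR matrix that the controller variables should have may become singular, and its Pfaffian may change sign. We pass through these singularities by using the plant itself.

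The paper is organised as follows. Sections~\ref{sec:system}--\ref{sec:problem} specify the systems and the problem. Section~\ref{sec:filters} introduces the complex Kalman filters and proves (\ref{intro}). Section~\ref{sec:estimators} assembles real estimators from them, and Section~\ref{sec:realization} converts the estimators into PR controllers. Section~\ref{sec:main} describes the reachable set and the minimum cost function. Section~\ref{sec:nonlinear} extends the bound to a class of nonlinear controllers for Gaussian initial states and gives an example. Section~\ref{sec:assign} treats whole covariance trajectories, in the spirit of covariance assignment \cite{HS}. Section~\ref{sec:conclusion} contains concluding remarks. One proof and two matrix lemmas are placed in the appendices.

\section{Quantum plant and coherent controller}\label{sec:system}

The plant and the controller have vectors $x_t$ and $\xi_t$ of $n$ and $N$ self-adjoint variables, respectively. The even number $N$ is the \emph{order} of the controller. On the interval $[0,T]$, the systems are governed by
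\begin{align}
\label{plant}
\rd x_t&=A_tx_t\rd t+B_t\rd w_t+E_t\rd\eta_t,
&\rd y_t&=C_tx_t\rd t+D_t\rd w_t,\\
\label{controller}
\rd\xi_t&=a_t\xi_t\rd t+b_t\rd\omega_t+e_t\rd y_t,
&\rd\eta_t&=c_t\xi_t\rd t+\begin{bmatrix}I&0\end{bmatrix}\rd\omega_t .
\end{align}
The outputs $y_t$, $\eta_t$ have dimensions $p_1$, $p_2$. The independent quantum Wiener processes $w_t$, $\omega_t$ have dimensions $m_1$, $m_2$, and the numbers $p_2,m_1,m_2$ are even. All coefficients are real. Those of the plant are continuous in time, and $D_t$ has full row rank. Those of the controller are bounded and piecewise continuous. The time argument will often be omitted. We write $b=\begin{bmatrix}b_1&b_2\end{bmatrix}$, where $b_1$ has $p_2$ columns.

The noises are in the vacuum state and have the Ito matrix $\Omega_1$, where
\[
\Omega_\lambda:=I+i\lambda J,\qquad J:=I\otimes\bJ,\qquad
\bJ:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
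\]
The orders of $J$ and $\Omega_\lambda$ are determined by the context, except that the matrix $J$ of order $N$ is denoted by $J_0$. The symbol $(\cdot)^*$ is the conjugate transpose, $\Re$ and $\Im$ act entrywise, and $\|\cdot\|$ is the operator norm. The combined vector $\cX_t$, formed from $x_t$ and $\xi_t$, satisfies a linear QSDE with the matrices
\begin{equation}
\label{closed}
\cA:=\begin{bmatrix}A&Ec\\eC&a\end{bmatrix},\qquad
\cB:=\begin{bmatrix}B&E&0\\eD&b_1&b_2\end{bmatrix}.
\end{equation}

\section{Physical realizability conditions}\label{sec:PR}

The initial CCRs are $[\cX_0,\cX_0^\rT]=2i\Theta$, where $\Theta:=\diag(K,J_0)$ and $K$ is a real antisymmetric matrix. Throughout the paper, the plant is assumed to be PR:
\begin{equation}
\label{PRplant}
AK+KA^\rT+BJB^\rT+EJE^\rT=0,\qquad CK+DJB^\rT=0 .
\end{equation}
The controller is PR if
\begin{align}
\label{PR1}
aJ_0+J_0a^\rT+eDJD^\rT e^\rT+b_1Jb_1^\rT+b_2Jb_2^\rT&=0,\\
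\label{PR2}
cJ_0+Jb_1^\rT&=0 .
\end{align}
The last condition is equivalent to each of $c=Jb_1^\rT J_0$ and $b_1=J_0c^\rT J$. These are the conditions of \cite{JNP,VP11}. We use the vacuum normalization of \cite{VP22}, which leads to the same PR conditions and the same real Lyapunov equation as in \cite{VP11}.

Conditions (\ref{PRplant})--(\ref{PR2}) give $\cA\Theta+\Theta\cA^\rT+\cB J\cB^\rT=0$. Hence, with $P_t:=\Re\bE(\cX_t\cX_t^\rT)$, the matrix $S_t(\lambda):=P_t+i\lambda\Theta$ satisfies, for every real $\lambda$,
\begin{equation}
\label{Lyap}
\dot S=\cA S+S\cA^\rT+\cB\Omega_\lambda\cB^\rT .
\end{equation}
The initial matrix $P_0$ is given and satisfies $P_0+i\Theta\succcurlyeq0$, so that $S_t(\lambda)\succcurlyeq0$ for all $t$ and $|\lambda|\leqslant1$. Blocks of such matrices are indexed by $1$ for the plant and $2$ for the controller.

\section{Terminal covariance control problem}\label{sec:problem}

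A matrix $F\in\mR^{r\x n}$, with $r$ even, selects the variables $z:=Fx_T$ of interest. Their second moments are
\[
\bE(zz^\rT)=X+iK_F,\qquad X:=FP_{11}(T)F^\rT,\qquad K_F:=FKF^\rT .
\]
We say that the controller \emph{reaches} $X$. The problem is to describe the reachable matrices and, in particular, to compute the terminal CQLQG cost
\begin{equation}
\label{V}
V(P_0):=\inf\bE(z^\rT z)=\inf\Tr X ,
\end{equation}
where the infimum is over PR controllers of order $N$.

Let $\Phi_t$ be the transition matrix of the plant from $t$ to $T$, so that $\dot\Phi=-\Phi A$ and $\Phi_T=I$. The construction of controllers will use the conditions
\begin{equation}
\label{ass}
N=r,\qquad m_2\geqslant p_2+2N,\qquad
\int_s^tF\Phi_\tau E_\tau E_\tau^\rT\Phi_\tau^\rT F^\rT\rd\tau\succ0
\quad\text{for all }0\leqslant s<t\leqslant T .
\end{equation}
For a time-invariant plant, the last of them holds whenever $(A,E)$ is controllable and $F$ has full row rank. The principal case is $F=I$ and $N=n$, where the controller has the order of the plant, as in \cite{VP11}. The lower bounds do not require (\ref{ass}).

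\section{Complex Kalman filters}\label{sec:filters}

Let $|\lambda|<1$. Then $R_\lambda:=D\Omega_\lambda D^\rT\succcurlyeq(1-|\lambda|)DD^\rT\succ0$. For a Hermitian matrix $\Sigma$ of order $n$, define the gain and the Riccati operator by
\[
G_\lambda(\Sigma):=(\Sigma C^\rT+B\Omega_\lambda D^\rT)R_\lambda^{-1},\qquad
\Ric_\lambda(\Sigma):=A\Sigma+\Sigma A^\rT+B\Omega_\lambda B^\rT-G_\lambda R_\lambda G_\lambda^* .
\]
For any $g\in\mC^{n\x p_1}$, completion of the square gives
\begin{align}
\nonumber
\cL_\lambda(\Sigma,g)&:=(A-gC)\Sigma+\Sigma(A-gC)^*+(B-gD)\Omega_\lambda(B-gD)^*\\
\label{square}
&\phantom{:}=\Ric_\lambda(\Sigma)+(g-G_\lambda(\Sigma))R_\lambda(g-G_\lambda(\Sigma))^* .
\end{align}
Since $P_{22}\pm iJ_0\succcurlyeq0$ and $J_0$ is nonsingular, we have $P_{22}\succ0$, and hence $S_{22}(\lambda)\succ0$. Put
\begin{equation}
\label{Schur}
L_t(\lambda):=P_{12}(P_{22}+i\lambda J_0)^{-1},\qquad
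\Sigma_t(\lambda):=P_{11}+i\lambda K-L_t(\lambda)P_{21}\succcurlyeq0,
\end{equation}
where the blocks are those of $P_t$. Let $\Pi_t(\lambda)$ solve
\begin{equation}
\label{Ric}
\dot\Pi=\Ric_\lambda(\Pi),\qquad \Pi_0(\lambda)=\Sigma_0(\lambda).
\end{equation}
This is the Riccati equation of a nonsingular Kalman filtering problem with complex noise. Its solution therefore exists on $[0,T]$ and is positive semi-definite \cite{KS}. It is continuous in $\lambda$, and $\Pi_t(-\lambda)=\overline{\Pi_t(\lambda)}$. We define the closed convex set
\begin{equation}
\label{R}
\cR(P_0):=\big\{X=X^\rT\in\mR^{r\x r}:\
X+i\lambda K_F\succcurlyeq F\Pi_T(\lambda)F^\rT\ \text{ for all }0\leqslant\lambda<1\big\}.
\end{equation}
By conjugation, its elements satisfy the same inequalities for $-1<\lambda\leqslant0$.

\begin{lemma}\label{lem:bound}
Every matrix reached by a PR controller belongs to $\cR(P_0)$.
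\end{lemma}

\begin{proof}
Let $\cB_1$ consist of the first two block columns of $\cB$, and put
\begin{equation}
\label{res}
\cE_\lambda:=\dot S-\cA S-S\cA^\rT-\cB_1\Omega_\lambda\cB_1^\rT .
\end{equation}
The matrix $M:=\begin{bmatrix}I&-L\end{bmatrix}$ satisfies $MS=\begin{bmatrix}\Sigma&0\end{bmatrix}$. Hence $\dot MSM^*=0$, and differentiation of $\Sigma=MSM^*$ gives $\dot\Sigma=M\dot SM^*$. Also, $M\cA SM^*=(A-LeC)\Sigma$. Therefore,
\begin{equation}
\label{key}
M\cE_\lambda M^*=\dot\Sigma-\cL_\lambda(\Sigma,Le)-(E-Lb_1)\Omega_\lambda(E-Lb_1)^* .
\end{equation}
By (\ref{Lyap}), $\cE_\lambda=\diag(0,b_2\Omega_\lambda b_2^\rT)\succcurlyeq0$, so that $\dot\Sigma\succcurlyeq\cL_\lambda(\Sigma,Le)$. On the other hand, $\dot\Pi\preccurlyeq\cL_\lambda(\Pi,Le)$ by (\ref{square}). The difference $U:=\Sigma-\Pi$ thus satisfies $\dot U\succcurlyeq(A-LeC)U+U(A-LeC)^*$ with $U_0=0$, whence $U\succcurlyeq0$. It remains to note that $P_{11}+i\lambda K\succcurlyeq\Sigma$.
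\end{proof}

\section{Real estimators from complex filters}\label{sec:estimators}

An \emph{estimator} is a pair $\kappa=(\sigma_0,k)$ of a matrix $\sigma_0\in\mC^{r\x N}$ and a continuous function $k:[0,T]\to\mC^{r\x p_1}$. With it, we associate the solution of
\begin{equation}
\label{psi}
\dot\psi=-\psi A+kC,\qquad \psi_T=F .
\end{equation}
Whatever the controller, (\ref{plant}) and (\ref{psi}) imply that
\begin{equation}
\label{error}
z-\sigma_0\xi_0-\int_0^T(k\rd y+\psi E\rd\eta)
=\psi_0x_0-\sigma_0\xi_0+\int_0^T(\psi B-kD)\rd w .
\end{equation}
This estimation error is measured by
\[
Z_\lambda(\kappa):=
\begin{bmatrix}\psi_0&-\sigma_0\end{bmatrix}S_0(\lambda)
\begin{bmatrix}\psi_0&-\sigma_0\end{bmatrix}^*
+\int_0^T(\psi B-kD)\Omega_\lambda(\psi B-kD)^*\rd t .
\]
With $G:=G_\lambda(\Pi_t(\lambda))$, equations (\ref{Ric}) and (\ref{psi}) show that the integrand equals $\frac{\rd}{\rd t}(\psi\Pi\psi^*)+(k-\psi G)R_\lambda(k-\psi G)^*$. Completing the square in the first term as well, we obtain
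\begin{equation}
\label{Zsq}
Z_\lambda(\kappa)=F\Pi_T(\lambda)F^\rT
+(\sigma_0-\psi_0L_0)S_{22}(\sigma_0-\psi_0L_0)^*
+\int_0^T(k-\psi G)R_\lambda(k-\psi G)^*\rd t
\end{equation}
for $|\lambda|<1$, where $S_{22}$ is taken at time $0$. Thus, for any $u\in\mC^r$, we have $u^*Z_\lambda(\kappa)u\geqslant u^*F\Pi_T(\lambda)F^\rT u$, with equality if and only if
\begin{equation}
\label{row}
u^*k=\varphi G,\quad u^*\sigma_0=\varphi_0L_0(\lambda),
\qquad\text{where}\quad
\dot\varphi=-\varphi(A-GC),\quad\varphi_T=u^*F .
\end{equation}

A controller can only implement real estimators. For these, $Z_\lambda=\Re Z+i\lambda\Im Z$, where $Z:=Z_1$. Let $Y\succ0$ be a Hermitian matrix of order $r$. Lemma~\ref{lem:decomp} in Appendix~\ref{sec:matrix} provides a basis $u_1,\dots,u_r$ of $\mC^r$ and numbers $\lambda_j\in(-1,1)$ such that
\begin{equation}
\label{decomp}
\Re Y=\sum_ju_ju_j^*,\qquad i\Im Y=\sum_j\lambda_ju_ju_j^*,
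\end{equation}
with the list of pairs $(u_j,\lambda_j)$ invariant under $(u,\lambda)\mapsto(\overline u,-\lambda)$. Let $\kappa_Y$ be the unique estimator which satisfies (\ref{row}) for all these pairs. Its complex conjugate satisfies the same equations, so that $\kappa_Y$ is real.

\begin{lemma}\label{lem:h}
The estimator $\kappa_Y$ is the unique minimizer of $\Tr(YZ(\kappa))$ over real $\kappa$, and
\begin{equation}
\label{h}
h(Y):=\min_{\kappa\ {\rm real}}\Tr\big(Y(Z(\kappa)-iK_F)\big)
=\sum_{j=1}^ru_j^*\big(F\Pi_T(\lambda_j)F^\rT-i\lambda_jK_F\big)u_j .
\end{equation}
The function $h$ is concave and differentiable on $Y\succ0$, with gradient $Z(\kappa_Y)-iK_F$. Moreover, $h(Y)\leqslant\Tr(YX)$ for all $X\in\cR(P_0)$.
\end{lemma}

\begin{proof}
By (\ref{trace}), $\Tr(YZ(\kappa))=\sum_ju_j^*Z_{\lambda_j}(\kappa)u_j$. In view of (\ref{Zsq}), $\kappa_Y$ is the only estimator which minimizes all the terms. This proves (\ref{h}), and the last assertion then follows from (\ref{R}).

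As a minimum of linear functions, $h$ is concave, with supergradient $Z(\kappa_Y)-iK_F$. This supergradient is continuous in $Y$. Indeed, if $Y_m\to Y\succ0$, then, along a further subsequence of any subsequence, the decompositions (\ref{decomp}) converge to a decomposition of $Y$, and the solutions of (\ref{row}) converge with them. A concave function with a continuous selection of supergradients is differentiable.
\end{proof}

\begin{lemma}\label{lem:centre}
For every interior point $X$ of $\cR(P_0)$, there exists $Y\succ0$ such that
\[
X+iK_F-Z(\kappa_Y)=Y^{-1}.
\]
\end{lemma}

\begin{proof}
We have $X-\gamma I\in\cR(P_0)$ for some $\gamma>0$. By Lemma~\ref{lem:h}, the function $h(Y)-\Tr(YX)+\ln\det Y$ does not exceed $\ln\det Y-\gamma\Tr Y$. Hence it attains its maximum over $Y\succ0$. The vanishing of its gradient is the required equality.
\end{proof}

\section{Physical realization of estimators}\label{sec:realization}

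We will now construct a PR controller which accumulates the estimate in (\ref{error}) and removes it from the plant. Let $N=r$, let $k$ be real and piecewise continuous, and let $\psi$ solve (\ref{psi}). Suppose that a continuous, piecewise continuously differentiable function $\sigma_t\in\mR^{N\x N}$ and the controller matrices satisfy
\begin{equation}
\label{track}
\sigma e=k,\qquad \dot\sigma=\psi Ec-\sigma a .
\end{equation}
Then $M:=\begin{bmatrix}\psi&-\sigma\end{bmatrix}$ satisfies $\dot M+M\cA=0$, and (\ref{Lyap}) with $\lambda=0$ yields
\begin{equation}
\label{MPM}
\frac{\rd}{\rd t}(MPM^\rT)
=(\psi B-kD)(\psi B-kD)^\rT+(\psi E-\sigma b_1)(\psi E-\sigma b_1)^\rT+\sigma b_2b_2^\rT\sigma^\rT .
\end{equation}
If $\sigma_T=0$, then $M_TP_TM_T^\rT$ is the matrix reached by the controller. Two regimes will be used to fulfil (\ref{track}).

In the \emph{storage regime}, $\sigma$ is a prescribed nonsingular function. For a real matrix function $\beta$, we put
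\begin{equation}
\label{storage}
e=\sigma^{-1}k,\quad b_1=\sigma^{-1}\psi E,\quad b_2=\sigma^{-1}\beta,\quad
c=Jb_1^\rT J_0,\quad a=\sigma^{-1}(\psi Ec-\dot\sigma).
\end{equation}
Then (\ref{PR2}) and (\ref{track}) hold, and the second term in (\ref{MPM}) vanishes. Multiply (\ref{PR1}) by $\sigma$ on the left and by $\sigma^\rT$ on the right. Since $cJ_0\sigma^\rT=-JE^\rT\psi^\rT$, this condition becomes
\begin{equation}
\label{PRsigma}
\frac{\rd}{\rd t}(\sigma J_0\sigma^\rT)=\Xi+\beta J\beta^\rT,\qquad
\Xi:=kDJD^\rT k^\rT-\psi EJE^\rT\psi^\rT .
\end{equation}
The PR conditions (\ref{PRplant}) of the plant, together with (\ref{psi}), give
\[
(\psi B-kD)J(\psi B-kD)^\rT=\Xi+\frac{\rd}{\rd t}(\psi K\psi^\rT).
\]
Consequently, any real estimator satisfies
\begin{equation}
\label{ImZ}
\Im Z(\kappa)=K_F+\sigma_0J_0\sigma_0^\rT+\int_0^T\Xi\,\rd t .
\end{equation}

The storage regime cannot change the sign of $\det\sigma$, which is the Pfaffian of $\sigma J_0\sigma^\rT$. A similar obstruction is known for the divisibility of Gaussian channels \cite{HHW}. In the \emph{actuation regime}, we let $k=0$ and
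\begin{equation}
\label{act}
a=0,\quad e=0,\quad b_2=0,\quad c=\alpha\chi^\rT,\quad b_1=J_0\chi\alpha^\rT J,\qquad
\dot\sigma=\psi E\alpha\chi^\rT ,
\end{equation}
where $\chi\in\mR^N$ is a standard basis vector and $\alpha_t\in\mR^{p_2}$ is arbitrary. Since $b_1$ has rank at most one, $b_1Jb_1^\rT=0$. Thus (\ref{PR1}), (\ref{PR2}) and (\ref{track}) hold, even if $\sigma$ is singular. In this regime, one quadrature of the controller displaces the plant, as in the last step of continuous-variable teleportation \cite{BK}, and one column of $\sigma$ changes.

\begin{lemma}\label{lem:real}
Suppose (\ref{ass}) holds. Let $\kappa$ be a real estimator and $X$ a real symmetric matrix such that
\[
W:=X+iK_F-Z(\kappa)\succ0 .
\]
Then $X$ is reached by a PR controller of order $N$.
\end{lemma}

\begin{proof}
A small perturbation of $\sigma_0$ preserves $W\succ0$, so we may assume that $\sigma_0$ is nonsingular. Fix $\gamma>0$ less than the smallest eigenvalue of $W$.

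\emph{Step 1: a polygonal path.} The antisymmetric matrix
\[
\Upsilon_t:=\sigma_0J_0\sigma_0^\rT+\int_0^t\Big(\Xi_s+\frac1T\Im W\Big)\rd s
\]
is continuously differentiable in $t$, and $\Upsilon_T=0$ by (\ref{ImZ}). We claim that there is a continuous piecewise affine path $\sigma_t$ from $\sigma_0$ to $\sigma_T=0$, singular at only finitely many times, such that
\begin{equation}
\label{poly}
\int_0^T\Big\|\frac{\rd}{\rd t}(\sigma J_0\sigma^\rT)-\dot\Upsilon\Big\|\rd t<\gamma .
\end{equation}
Choose $\tau<T$ with $\|\Upsilon_\tau\|+\int_\tau^T\|\dot\Upsilon\|\rd t<\gamma/2$. Nonsingular matrices are dense among the antisymmetric matrices of even order. Hence there is a polygonal path $\Upsilon'$ on $[0,\tau]$ which starts at $\Upsilon_0$, has nonsingular vertices, and satisfies $\int_0^\tau\|\dot\Upsilon'-\dot\Upsilon\|\rd t<\gamma/4$. Applying Lemma~\ref{lem:lift} to its successive edges gives a polygonal path $\sigma$, starting at $\sigma_0$, with $\sigma J_0\sigma^\rT=\Upsilon'$. Continue it by $\sigma_t:=\frac{T-t}{T-\tau}\sigma_\tau$ on $[\tau,T]$. This last edge contributes at most $\|\Upsilon'_\tau\|+\int_\tau^T\|\dot\Upsilon\|\rd t<3\gamma/4$ to (\ref{poly}). On each edge, $\det\sigma_t$ is a polynomial which is nonzero at the left endpoint. The claim follows.

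Let $0<t_1<\dots<t_l=T$ be the singular times. Take $\delta>0$ so small that the intervals $[t_j-2\delta,t_j+2\delta]$ are disjoint and do not contain $0$. We will use actuation on the windows $I_j:=[t_j-\delta,t_j+\delta]\cap[0,T]$ and storage on their complement $\cS$ in $[0,T]$. Each window is divided into $N$ equal subintervals. The constants in $O(\delta)$ below may depend on the path $\sigma$, which is now fixed.

\emph{Step 2: controllability on the windows.} Let $\widehat k:=\theta k$ on $\cS$ and $\widehat k:=0$ on the windows, where $\theta$ is a real parameter. The corresponding solution of (\ref{psi}) is
\[
\widehat\psi_t=\Big(F-\int_t^T\widehat k_sC_s\Phi_s^{-1}\rd s\Big)\Phi_t .
\]
For each of the $lN$ subintervals $I$, the determinant of $\Gamma_I:=\int_I\widehat\psi EE^\rT\widehat\psi^\rT\rd t$ is a polynomial in $\theta$. It is nonzero at $\theta=0$ by (\ref{ass}). We can therefore fix $\theta\in(1-\delta,1)$ so that all the $\Gamma_I$ are nonsingular. Then $\widehat\psi-\psi=O(\delta)$ on $[0,T]$ and $\widehat k-k=O(\delta)$ on $\cS$, uniformly in time.

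\emph{Step 3: crossing the singularities.} For $0<\rho<\delta$, define a continuous path $\widehat\sigma$ as follows. It equals $\sigma$ outside the intervals $[t_j-2\delta,t_j+2\delta]$. On $[t_j-2\delta,t_j-\delta]$, it traverses the values of $\sigma$ on $[t_j-2\delta,t_j-\rho]$, by an affine change of time. For $j<l$, on $[t_j+\delta,t_j+2\delta]$ it similarly traverses the values of $\sigma$ on $[t_j+\rho,t_j+2\delta]$. Thus $\widehat\sigma$ is nonsingular on the closure of $\cS$, and its speed there is at most twice the maximum speed of $\sigma$.

Across $I_j$, the path has to move from $\sigma_{t_j-\rho}$ to $\sigma_{t_j+\rho}$, or to $0$ if $j=l$. Let $d_1,\dots,d_N$ be the columns of the required increment. They tend to zero with $\rho$. On the $m$th subinterval $I$ of $I_j$, use (\ref{act}) for $\widehat\psi$, $\widehat\sigma$, with $\chi$ the $m$th basis vector and
\[
\alpha_t:=E_t^\rT\widehat\psi_t^\rT\Gamma_I^{-1}d_m .
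\]
This adds exactly $d_m$ to the $m$th column of $\widehat\sigma$. Since $\Gamma_I$ does not depend on $\rho$, we can fix $\rho$ so small that $|\alpha_t|\leqslant1$ on all the windows. There, $\widehat\sigma$, $b_1$, and hence the right-hand side of (\ref{MPM}), are bounded uniformly in $\delta$.

\emph{Step 4: the added noise.} On $\cS$, let $\widehat\Xi$ be given by (\ref{PRsigma}) for $\widehat k$, $\widehat\psi$, and put
\[
H:=\frac{\rd}{\rd t}(\widehat\sigma J_0\widehat\sigma^\rT)-\widehat\Xi-\frac1T\Im W .
\]
This matrix is real and antisymmetric, and $\int_\cS\|H\|\rd t\leqslant\gamma+O(\delta)$ by (\ref{poly}) and Steps 2 and 3. Let $U$ be a constant real symmetric matrix with $W/T+U\succcurlyeq0$. By Lemma~\ref{lem:decomp}, there is a piecewise continuous real matrix $\beta$, with $2N$ columns and padded with zero columns if necessary, such that
\[
\beta\Omega_1\beta^\rT=W/T+U+\|H\|I+iH .
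\]
The imaginary part of this equality is (\ref{PRsigma}) for $\widehat\sigma$. Hence (\ref{storage}), applied to $\widehat k,\widehat\psi,\widehat\sigma$ on $\cS$, completes the definition of a PR controller. Its coefficients are bounded and piecewise continuous.

We have $\widehat\sigma_0=\sigma_0$, $\widehat\sigma_T=0$ and $\widehat\psi_T=F$, and the measure of $\cS$ is $|\cS|=T-O(\delta)$. Integration of (\ref{MPM}) therefore shows that the controller reaches
\[
\Re Z(\kappa)+\Re W+U_0+|\cS|U=X+U_0+|\cS|U ,
\]
where the symmetric matrix $U_0=\big(\int_\cS\|H\|\rd t\big)I+O(\delta)$ does not depend on $U$. Take $U:=-U_0/|\cS|$. Then $T\|U\|\leqslant\gamma+O(\delta)$, so that $W/T+U\succcurlyeq0$ for small $\delta$ by the choice of $\gamma$. With this $U$, the controller reaches $X$.
\end{proof}

\section{Reachable set and minimum cost function}\label{sec:main}

Lemma~\ref{lem:bound} gives the first assertion of the following theorem, and Lemmas~\ref{lem:centre} and \ref{lem:real} give the second.

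\begin{theorem}\label{th:reach}
Suppose the plant (\ref{plant}) is PR and $D_t$ has full row rank. Then every matrix reached by a PR controller belongs to the set $\cR(P_0)$ in (\ref{R}). If, in addition, (\ref{ass}) holds, then every interior point of $\cR(P_0)$ is reached by a PR controller of order $N=r$.
\end{theorem}

If $X\in\cR(P_0)$ and $\gamma>0$, then $X+\gamma I$ is an interior point. Under (\ref{ass}), $\cR(P_0)$ is therefore the closure of the reachable set. The infimum of any continuous function of $X$ over the controllers equals its infimum over $\cR(P_0)$.

Appending initially uncorrelated modes to the controller does not change $\Sigma_0(\lambda)$, and hence does not enlarge this closure. If the whole controller is initially uncorrelated with the plant, then $\Sigma_0(\lambda)=P_{11}(0)+i\lambda K$, and controllers of order $r$ are as good as those of any order. For $F=I$, this is the order of the plant. If the cost involves only one mode of a large plant, then one controller mode is enough.

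\begin{theorem}\label{th:cost}
Under all the assumptions of Theorem~\ref{th:reach}, including (\ref{ass}), the cost (\ref{V}) is
\begin{equation}
\label{dual}
V(P_0)=\min_{X\in\cR(P_0)}\Tr X=\sup_{\Lambda}h(I+i\Lambda).
\end{equation}
Here $h$ is the concave function (\ref{h}), and $\Lambda$ ranges over real antisymmetric matrices of order $r$ with $\|\Lambda\|<1$. For any $\epsilon>0$, the function $h(Y)+\epsilon\ln\det Y$ attains its maximum over such matrices $Y=I+i\Lambda$. At the maximizer, Lemma~\ref{lem:real} applies to $\kappa_Y$ with $W=\epsilon Y^{-1}$ and yields a PR controller of order $r$ whose cost is at most $V(P_0)+r\epsilon$.
\end{theorem}

\begin{proof}
The minimum in (\ref{dual}) exists because $\cR(P_0)$ is a nonempty closed set of positive semi-definite matrices. If $\Re Y=I$, then $\Tr(YX)=\Tr X$ for real symmetric $X$. Lemmas~\ref{lem:h} and \ref{lem:bound} therefore give
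\[
\sup_\Lambda h(I+i\Lambda)\leqslant\min_{X\in\cR(P_0)}\Tr X\leqslant V(P_0).
\]
Since $h(I+i\Lambda)$ is bounded above and $\ln\det(I+i\Lambda)\to-\infty$ as $\|\Lambda\|\to1$, the maximizer $Y$ exists. The gradient $X:=Z(\kappa_Y)-iK_F+\epsilon Y^{-1}$ at this point is orthogonal to all the matrices $i\Lambda$, and hence is real. By Lemma~\ref{lem:real}, $X$ is reached. Its cost is $\Tr X=\Tr(YX)=h(Y)+r\epsilon$. Thus $V(P_0)\leqslant h(Y)+r\epsilon\leqslant V(P_0)+r\epsilon$, and (\ref{dual}) follows as $\epsilon\to0$.
\end{proof}

For $r=2$, we have $\Lambda=\pm\lambda\bJ$, and (\ref{dual}) becomes a scalar maximization:
\begin{equation}
\label{two}
V(P_0)=\sup_{0\leqslant\lambda<1}\Big(\Tr\big(F\Pi_T(\lambda)F^\rT\big)
+2\big|\Im\big(F\Pi_T(\lambda)F^\rT\big)_{12}-\lambda(K_F)_{12}\big|\Big).
\end{equation}

Starting (\ref{Ric}) at a time $t<T$ gives the minimum cost function of dynamic programming for the terminal cost. It depends on the current covariance matrix only through the function $\Sigma_t(\cdot)$ in (\ref{Schur}), which plays the role of the classical conditional covariance matrix. For $N=n$ and $\det P_{12}\ne0$,
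\[
\Sigma(\lambda)=P_{11}+i\lambda K
-\big((P_{12}P_{22}^{-1}P_{21})^{-1}-i\lambda(P_{12}J_0P_{21})^{-1}\big)^{-1},
\]
which shows how the three symplectic invariants of \cite[Theorem 1]{VP11} enter the solution.

\section{Nonlinear controllers and a cooling limit}\label{sec:nonlinear}

Let $x^\circ$, $y^\circ$ be the solution of (\ref{plant}) with $\eta=0$ and $y^\circ_0=0$. Under any feedback, the differences $x-x^\circ$ and $y-y^\circ$ are linear functionals of the past of $\eta$. This motivates a model of feedback in which $z-Fx_T^\circ$ is an arbitrary, possibly nonlinear, function of $y^\circ$ and an independent auxiliary system. To make it precise, define for operators $\mu$, $\nu$ the semi-inner products
\[
\langle\mu,\nu\rangle_\lambda:=\frac{1+\lambda}2\bE(\mu\nu^\dagger)+\frac{1-\lambda}2\bE(\nu^\dagger\mu),\qquad|\lambda|<1 .
\]
The associated seminorms satisfy $\|\mu\|_\lambda^2\leqslant2\|\mu\|_0^2$.

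\begin{theorem}\label{th:nonlinear}
Suppose $x_0$ is in a zero-mean Gaussian state. Let $z$ be a vector of self-adjoint operators with $\bE(zz^\rT)=X+iK_F$, where $X$ is real. Suppose each entry of $z-Fx_T^\circ$ is a $\|\cdot\|_0$-limit of polynomials in the entries of $y_t^\circ$, $0\leqslant t\leqslant T$, whose coefficients are operators with finite second moments on an auxiliary system independent of $(x_0,w)$. Then $X\in\cR(P_0)$, where $P_{12}(0)=0$.
\end{theorem}

\begin{proof}
Fix $u\in\mC^r$ and $|\lambda|<1$. With $\varphi$ from (\ref{row}), put $\varepsilon:=u^*Fx_T^\circ-\int_0^T\varphi G\rd y^\circ$. By (\ref{error}) and (\ref{Zsq}), $\|\varepsilon\|_\lambda^2=u^*F\Pi_T(\lambda)F^\rT u$, and this is the least value over all complex integrands. Hence $\varepsilon$ is $\lambda$-orthogonal to every entry of every $y_t^\circ$.

Let $\mu=\nu_1\cdots\nu_m$ be a product of such entries, let $\mu_j$ be the product with $\nu_j$ deleted, and let $\vartheta$ be an auxiliary operator. Wick's formula for Gaussian moments, applied to both operator orderings, gives
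\[
\langle\varepsilon,\vartheta\mu\rangle_\lambda
=\bE(\vartheta^\dagger)\sum_{j=1}^m\langle\varepsilon,\nu_j\rangle_\lambda\bE(\mu_j^\dagger)=0 .
\]
Thus $\varepsilon$ is orthogonal to $u^*z-\varepsilon$, and $u^*(X+i\lambda K_F)u=\|u^*z\|_\lambda^2\geqslant\|\varepsilon\|_\lambda^2$.
\end{proof}

As an example, consider one mode with $K=\bJ$ and $F=I$, initially in a thermal state uncorrelated with the controller. With ${\bf Z}:=\diag(1,-1)$ and positive rates $\gamma_0,\gamma_1,\gamma_2$, let
\begin{gather*}
A=-\frac{\gamma_0}2I,\qquad E=-\sqrt{\gamma_0}\,I,\qquad
B=\begin{bmatrix}-\sqrt{\gamma_1}\,I&\sqrt{\gamma_1}\,{\bf Z}&-\sqrt{\gamma_2}\,I&\sqrt{\gamma_2}\,{\bf Z}\end{bmatrix},\\
C=\sqrt{\gamma_1}\begin{bmatrix}I\\{\bf Z}\end{bmatrix},\qquad
D=\begin{bmatrix}I_4&0\end{bmatrix}.
\end{gather*}
This plant is PR. It scatters equally into two sidebands, and a fraction $\varrho:=\gamma_1/(\gamma_1+\gamma_2)$ of the scattered field reaches the controller. Equation (\ref{Ric}) reads
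\[
\dot\Pi=-\gamma_0\Pi+2\gamma_2I-\frac{2\gamma_1}{1-\lambda^2}\Pi^2 .
\]
In the eigenbasis of $\bJ$, it splits into two scalar equations which contract at a rate of at least $\gamma_0$. Hence, as $T\to\infty$, $\Pi_T(\lambda)$ converges uniformly in $\lambda$ to the positive equilibrium $\pi(\lambda)I$. By (\ref{two}), $V$ converges to $2\sup_\lambda(\lambda+\pi(\lambda))$. As $\gamma_0\to0$, the function $\pi(\lambda)$ increases to $\sqrt{(1-\lambda^2)\gamma_2/\gamma_1}$, and the limiting cost tends to $2/\sqrt\varrho$, with the maximum at $\lambda=\sqrt\varrho$.

The corresponding occupation number is $(1/\sqrt\varrho-1)/2$. This is the familiar efficiency limit of measurement-based feedback cooling \cite{DJ}, which in this regime is thus also the limit for coherent feedback. The example shows that the decisive value of $\lambda$ can lie anywhere in $(0,1)$.

\section{Assignable covariance trajectories}\label{sec:assign}

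The integral cost of \cite{VP11} depends on the controller only through the functions $P_t$ and $c_t$. The Riccati operators also describe which pairs of these functions can occur, at any fixed order $N$. Given such a pair, put $b_1:=J_0c^\rT J$ and, with $L$ and $\Sigma$ from (\ref{Schur}),
\[
\Delta_t(\lambda):=\dot\Sigma-\Ric_\lambda(\Sigma)-(E-Lb_1)\Omega_\lambda(E-Lb_1)^* .
\]

\begin{theorem}\label{th:assign}
Suppose the plant is PR and $D_t$ has full row rank. Let $P_t$ be a continuously differentiable real symmetric matrix function with $P_t+i\Theta\succcurlyeq0$, and let $c_t$ be continuous. If $P_t$ is generated by a PR controller with output matrix $c_t$, then
\begin{equation}
\label{P11}
\dot P_{11}=AP_{11}+P_{11}A^\rT+EcP_{21}+P_{12}c^\rT E^\rT+BB^\rT+EE^\rT
\end{equation}
and $\Delta_t(\lambda)\succcurlyeq0$ for all $t$ and $|\lambda|<1$.

Conversely, suppose that (\ref{P11}) holds, $P_{22}+iJ_0\succ0$ for all $t$, $m_2\geqslant p_2+2N$, and there is $\gamma>0$ such that $\Delta_t(\lambda)\succcurlyeq\gamma I$ for all $t$ and $|\lambda|<1$. Then $P_t$ is generated by a PR controller of order $N$ with continuous coefficients and output matrix $c_t$.
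\end{theorem}

The proof is given in Appendix~\ref{sec:proof}. For a PR controller, (\ref{square}) and (\ref{key}) yield
\begin{equation}
\label{Delta}
\Delta=(Le-G_\lambda(\Sigma))R_\lambda(Le-G_\lambda(\Sigma))^*+Lb_2\Omega_\lambda b_2^\rT L^* .
\end{equation}
The strict inequality in the theorem therefore holds, for example, along any trajectory of a continuous PR controller on which $P_{12}$ has rank $n$, $P_{22}+iJ_0\succ0$ and $b_2\Omega_1b_2^\rT\succ0$.

\section{Concluding remarks}\label{sec:conclusion}

For PR plants under the conditions (\ref{ass}), we have found the terminal covariance matrices which coherent feedback can reach, up to the boundary of their set, and have computed the terminal CQLQG cost. Three features of the classical theory survive: the answer is given by Riccati equations, the filters are independent of the cost, and the order of the plant suffices. The quantum feature is that one Kalman filter is replaced by a family, of which a given design uses finitely many members.

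The control effort is free in these results. Each constructed controller has bounded coefficients, but we give no bound on its gains or on the transient covariances, and we do not claim that the infimum (\ref{V}) is attained. The CQLQG problem with the integral cost of \cite{VP11} is not solved here. Theorem~\ref{th:assign} eliminates the matrices $a$, $e$, $b_2$ and the PR equations from its constraints, up to strictness, but leaves the minimization over $P_t$ and $c_t$ to be carried out.

\appendix

\section{Proof of Theorem~\ref{th:assign}}\label{sec:proof}

Necessity follows from the first diagonal block of (\ref{Lyap}) and from (\ref{Delta}). For sufficiency, fix $t$ and regard the matrix $\cE_\lambda$ in (\ref{res}) as a function of real matrices $a$, $e$. The identity (\ref{key}) is algebraic and holds for all $a$, $e$. It also holds at $\lambda=\pm1$, because $P_{22}\pm iJ_0\succ0$.

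By (\ref{PRplant}), (\ref{PR2}) and (\ref{P11}), the block $\cE^{11}$ vanishes, and $\cE^{21}$ is real and independent of $\lambda$:
\[
\cE^{21}=\dot P_{21}-P_{21}A^\rT-P_{22}c^\rT E^\rT-b_1E^\rT-\begin{bmatrix}a&e\end{bmatrix}\cG,
\qquad
\cG:=\begin{bmatrix}P_{21}\\CP_{11}+DB^\rT\end{bmatrix}.
\]
The remaining block is concave in $(a,e)$ with respect to the matrix ordering:
\[
\cE_\lambda^{22}=\dot P_{22}-aS_{22}(\lambda)-S_{22}(\lambda)a^\rT-eCP_{12}-P_{21}C^\rT e^\rT-eR_\lambda e^\rT-b_1\Omega_\lambda b_1^\rT .
\]
We will find $a$, $e$ such that
\begin{equation}
\label{feas}
\cE^{21}=0,\qquad\cE_1^{22}\succ0 .
\end{equation}

\subsection{Two consequences of the strict inequality}

First, $\cG$ has full column rank. Indeed, let $\cG v=0$ for a real vector $v$. At $\lambda=0$, this gives $v^\rT L=0$ and $v^\rT G_0(\Sigma)=0$. Then (\ref{square}) and (\ref{key}) imply that $v^\rT\Delta(0)v=v^\rT\cE^{11}v=0$, so that $v=0$. In particular, the equation $\cE^{21}=0$ is solvable.

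Second, for $v\in\mC^n\setminus\{0\}$, the number
\[
q_\lambda(v,f):=v^*\big(\dot\Sigma-\cL_\lambda(\Sigma,g)-(E-Lb_1)\Omega_\lambda(E-Lb_1)^*\big)v
\]
depends on $g$ only through the row $f:=v^*g$. We claim that for each $\lambda\in[-1,1]$ it is positive for some $f$. For $|\lambda|<1$, its maximum over $f$ is $v^*\Delta(\lambda)v\geqslant\gamma|v|^2$ by (\ref{square}). To treat $\lambda=1$, write
\[
q_\lambda(v,f)=q_\lambda(v,0)+2\Re(fs_\lambda)-fR_\lambda f^*,
\]
where the coefficients are smooth in $\lambda\in[-1,1]$. If $q_1(v,\cdot)$ is unbounded above, the claim holds. Otherwise it has a maximizer $f_1$, and $s_1=R_1f_1^*$. Since $R_\lambda\succcurlyeq(1-\lambda)DD^\rT$ for $0\leqslant\lambda<1$,
\[
\max_fq_\lambda(v,f)-q_\lambda(v,f_1)
=(s_\lambda-R_\lambda f_1^*)^*R_\lambda^{-1}(s_\lambda-R_\lambda f_1^*)=O(1-\lambda).
\]
Letting $\lambda\to1$ gives $q_1(v,f_1)\geqslant\gamma|v|^2$. The case $\lambda=-1$ follows by conjugation.

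\subsection{Separation argument}

Suppose (\ref{feas}) has no solution. The Hermitian matrices dominated by $\cE_1^{22}$ for some solution of $\cE^{21}=0$ then form a nonempty convex set which misses the positive definite cone. Hence there is a nonzero $Y\succcurlyeq0$ such that $\Tr(Y\cE_1^{22})\leqslant0$ whenever $\cE^{21}=0$. A concave quadratic function which is bounded above on an affine subspace attains its maximum there. It therefore has a Lagrange multiplier $\Gamma\in\mR^{n\x N}$, for which
\begin{equation}
\label{ell}
\ell(a,e):=\Tr(Y\cE_1^{22})-2\Tr(\Gamma\cE^{21})\leqslant0\qquad\text{for all real }a,e .
\end{equation}
Decompose $Y$ by Lemma~\ref{lem:decomp}, so that $\Tr(Y\cE_1^{22})=\sum_ju_j^*\cE_{\lambda_j}^{22}u_j$. Write
\[
\Gamma=\sum_jv_ju_j^*+\Gamma',
\]
where $\Gamma'$ is the product of $\Gamma$ and the orthogonal projection onto $\ker\Re Y$. The vectors $v_j$ are unique, and conjugate vectors $u_j$ correspond to conjugate vectors $v_j$.

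The function $\ell$ is affine in $a$, so the coefficient of $a$ vanishes: $\sum_jS_{22}(\lambda_j)u_ju_j^*=P_{21}\Gamma$, both sides being real. This means that
\[
u_j=L(\lambda_j)^*v_j,\qquad P_{21}\Gamma'=0 .
\]
In particular, $v_j\ne0$. The function $\ell$ is also affine along those increments of $e$ whose columns lie in $\ker\Re Y$, which gives $(CP_{11}+DB^\rT)\Gamma'=0$. Thus $\cG\Gamma'=0$, and hence $\Gamma'=0$. Since $\cE^{11}=0$, the identity (\ref{key}) now yields
\[
\ell(a,e)=\sum_j\begin{bmatrix}v_j\\-u_j\end{bmatrix}^*\cE_{\lambda_j}\begin{bmatrix}v_j\\-u_j\end{bmatrix}
=\sum_jq_{\lambda_j}(v_j,u_j^*e).
\]
Choose rows $f_j$ with $q_{\lambda_j}(v_j,f_j)>0$, taking conjugate rows for conjugate pairs. If $u_j$ is real, then $\lambda_j=0$, $v_j$ is real, and so is the maximizing row. The vectors $u_j$ are linearly independent, so the equations $u_j^*e=f_j$ have a solution, and its real part is again a solution. For this real $e$ we have $\ell>0$, contrary to (\ref{ell}).

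Thus (\ref{feas}) is solvable at each time. Since $\cG$ has a continuous left inverse, any solution extends continuously to nearby times. The conditions (\ref{feas}) are convex, so a partition of unity gives a continuous solution on $[0,T]$. By Lemma~\ref{lem:decomp}, $\cE_1^{22}=b_2\Omega_1b_2^\rT$ for a continuous real $b_2$. Then (\ref{Lyap}) holds at $\lambda=1$. Its imaginary part contains (\ref{PR1}), and its real part says that the controller generates $P_t$. \qed

\section{Two matrix lemmas}\label{sec:matrix}

The first lemma collects standard facts about Hermitian matrices.

\begin{lemma}\label{lem:decomp}
Let $Y\succcurlyeq0$ be a Hermitian matrix of order $m$. Then $Y=\beta\Omega_1\beta^\rT$ for a matrix $\beta\in\mR^{m\x2m}$ which depends continuously on $Y$. Also, (\ref{decomp}) holds for a basis $(u_j)$ of the complexified range of $\Re Y$ and numbers $\lambda_j\in[-1,1]$, with the list of pairs invariant under $(u,\lambda)\mapsto(\overline u,-\lambda)$. If $Y\succ0$, then $|\lambda_j|<1$. For any real symmetric $U$ and real antisymmetric $U'$,
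\begin{equation}
\label{trace}
\Tr(Y(U+iU'))=\sum_ju_j^*(U+i\lambda_jU')u_j .
\end{equation}
\end{lemma}

\begin{proof}
For any complex vector $v$, the matrix $\beta_v:=\begin{bmatrix}\Im v&\Re v\end{bmatrix}$ satisfies $\beta_v(I+i\bJ)\beta_v^\rT=vv^*$. Applying this to the columns of $Y^{1/2}$ proves the first assertion.

Write $Y=Q+i\Lambda$ with real $Q$, $\Lambda$. Since $Q\pm i\Lambda\succcurlyeq0$, we have $\ker Q\subset\ker\Lambda$. On the range of $Q$, the matrix $iQ^{-1/2}\Lambda Q^{-1/2}$ is a purely imaginary Hermitian contraction, which is strict if $Y\succ0$. It has an orthonormal eigenbasis closed under conjugation. Multiplying this basis by $Q^{1/2}$ gives the vectors $u_j$, and the eigenvalues are the $\lambda_j$. Both sides of (\ref{trace}) equal $\Tr(QU)-\Tr(\Lambda U')$.
\end{proof}

The second lemma rests on the existence of a common Lagrangian subspace for two antisymmetric forms. This fact is contained in Van Loan's reduction of skew-Hamiltonian matrices \cite{VL}, and we include its short proof.

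\begin{lemma}\label{lem:lift}
Let $\sigma_0\in\mR^{N\x N}$ be nonsingular, let $\Upsilon_0:=\sigma_0J_0\sigma_0^\rT$, and let $\Upsilon_1$ be real and antisymmetric. Then there is an affine path $\sigma_s$, starting at $\sigma_0$, such that
\[
\sigma_sJ_0\sigma_s^\rT=\Upsilon_s:=(1-s)\Upsilon_0+s\Upsilon_1,\qquad0\leqslant s\leqslant1 .
\]
\end{lemma}

\begin{proof}
Put $H:=\Upsilon_0^{-1}\Upsilon_1$. Then $H^\rT\Upsilon_0=\Upsilon_0H$, and all the matrices $\Upsilon_0H^m$, $m\geqslant0$, are antisymmetric. Let $\mathcal V$ be a maximal $H$-invariant subspace on which the form $\Upsilon_0$ vanishes. If $v$ is $\Upsilon_0$-orthogonal to $\mathcal V$, then $\mathcal V+{\rm span}\{H^mv:m\geqslant0\}$ has the same two properties, so that $v\in\mathcal V$. Hence $\dim\mathcal V=N/2$. The form $\Upsilon_1=\Upsilon_0H$ also vanishes on $\mathcal V$. If the first $N/2$ columns of a nonsingular matrix $O$ span $\mathcal V$, then
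\[
O^\rT\Upsilon_sO=\begin{bmatrix}0&U_s\\-U_s^\rT&U'_s\end{bmatrix}
=\alpha_s\beta^\rT-\beta\alpha_s^\rT,\qquad
\alpha_s:=\begin{bmatrix}U_s\\U'_s/2\end{bmatrix},\qquad
\beta:=\begin{bmatrix}0\\I\end{bmatrix},
\]
where $U_s$ and the antisymmetric matrix $U'_s$ are affine in $s$. Interleaving the columns of $O^{-\rT}\alpha_s$ and $O^{-\rT}\beta$ gives an affine path $\widetilde\sigma_s$ with $\widetilde\sigma_sJ_0\widetilde\sigma_s^\rT=\Upsilon_s$. The matrix $\widetilde\sigma_0^{-1}\sigma_0$ is symplectic, and $\sigma_s:=\widetilde\sigma_s\widetilde\sigma_0^{-1}\sigma_0$ is the required path.
\end{proof}

\end{document}
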